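# Admissibility in Multiplicative Linear Logic with Units and Unification in One-Primitive LP are not Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Costa Florêncio, 2003) lifting was proposed as a means of counting in the Associative-Commutative Lambek calculus **LP**, in order to show that its rigid grammars are not learnable from strings. Here a variant of lifting is made to carry addition and multiplication, with s as the only primitive type.

It is shown to be undecidable whether the variables of a product-free sequent over s can be instantiated so that it becomes derivable. This holds for every calculus between product-free **LP** and multiplicative-additive linear logic, also when s is read as the constant ⊥. Hence unification and admissibility of rules, both without parameters, are undecidable in multiplicative linear logic with units. It is also undecidable whether some rigid **LP** grammar fits given functor-argument terms together with one bare string, and whether the instances of a rigid **LP** lexicon with type variables are learnable from strings.

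## 1 Introduction

Learning algorithms for classical categorial grammars work by solving equations between unknown types (Buszkowski and Penn, 1990; Kanazawa, 1998). In a Lambek calculus the corresponding task is to choose unknown types so that given sequents become derivable. These are the *categorial equations* of (van Benthem, 1987). In logic the task is called *unification*, and primitives that may not be substituted for are called *parameters*.

The paper (Costa Florêncio, 2003) concludes that rigid **LP** grammars, which give each word one type, are not learnable from strings in the sense of (Gold, 1967).¹ It mentions two remedies, richer input and smaller classes of grammars. We show that each leads to an undecidable problem.

The same construction settles a question about linear logic. A rule is *admissible* if every substitution that makes its premises provable makes its conclusion provable. Admissibility is decidable for intuitionistic logic (Rybakov, 1997). It is undecidable for modal logic **K** with the universal modality (Wolter and Zakharyaschev, 2008) and, by a recent preprint, for **K** itself (Pawlowski, 2026). We prove it undecidable for multiplicative linear logic with units, where provability is only NP-complete (Lincoln and Winkler, 1994).

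Second-order multiplicative linear logic is known to be undecidable (Lincoln et al., 1995; Lafont and Scedrov, 1996), but there quantified types can be substituted for variables. Our unknowns range over ordinary types.

Two obstacles have to be overcome. An unknown may be any type at all, and must nevertheless be forced to represent a number. Moreover, there are no parameters to keep the parts of an encoding apart: a sample of sentences fixes only s, and substitutions in linear logic fix only the units.

Several ideas are borrowed. Numerals are characterized by a commutation condition in (Goldfarb, 1981), and multiplication is obtained from commutation and counting in (Büchi and Senger, 1988). The simulation of primitives by a single literal or by units goes back to (Kanovich, 1995). That the size of a type bounds the number of links passing through it is familiar from interpolation (Roorda, 1991).

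¹ The type a\\(a/(a\\a)) in its grammars Gₙ is interderivable with (a\\a)/(a\\a) and absorbs its own copies, so the bound in its Lemma 5 fails as printed. The conclusion for **LP** is correct, and the proof of Corollary 19 below gives another limit point.

## 2 The Lambek Calculus and Linear Logic

In **LP** the types A\\B and B/A are interderivable, and we write A ⊸ B for both. The arrow associates to the right. Antecedents are multisets, and nA stands for n copies of A. Antecedents must be non-empty in **LP** and may be empty in **LP**∅. The *lifting* of A by B is (A ⊸ B) ⊸ B.

The calculus **IMALL** is **LP**∅ with the unit 1, the additives & and ⊕, and their units ⊤ and 0. Its usual sequent calculus has cut elimination (Troelstra, 1992). Classical **MALL** adds a constant ⊥ and the axioms (A ⊸ ⊥) ⊸ ⊥ ⊢ A. Its fragment without additives, but with 1 and ⊥, is **MLL**. The calculus **FL**ₑ is **IMALL** without ⊤ and 0, with a constant ⊥ about which nothing is assumed.

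**Definition 1** *A* system *is a finite set of sequents whose types are built with ⊸ from s and variables. It is* solvable *in a calculus if some substitution of types of that calculus for the variables makes all its sequents derivable. If the calculus has ⊥, then s may be read either as a primitive or as ⊥.*

The first lemma is the usual negative translation.

**Lemma 2** *A system solvable in* **MALL**, *under either reading of s, is solvable in* **IMALL** *by types whose only primitive is s.*

**Proof:** Define A° by sending ⊥ and all primitives to s, commuting with ⊸, & and ⊤, and lifting by s at each occurrence of •, ⊕, 1 and 0. Call C *closed* if (C ⊸ s) ⊸ s ⊢ C. The types s and ⊤ and all liftings by s are closed. If C and C₁ are closed, so are A ⊸ C and C & C₁. Hence every A° is closed, which gives the translated classical axioms.

If Γ, A ⊢ C with C closed, then Γ, (A ⊸ s) ⊸ s ⊢ C. This gives the translated left rules for the lifted connectives. Their right rules follow from A ⊢ (A ⊸ s) ⊸ s, and the other rules are unchanged. So ° maps **MALL**-derivable sequents to **IMALL**-derivable ones. It commutes with ⊸ and fixes s, so it maps solutions to solutions. □

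From now on ⊢ means derivability in **IMALL**, and types are **IMALL** types over s, unless otherwise stated. We will need to measure the interaction between two halves of a sequent. For this one half is written with a second primitive s′.

**Definition 3** *The* primed *type A′ is A with s′ in place of s. The* converters *are s ⊸ s′, s′ ⊸ s, (s ⊸ s′) & 1, (s′ ⊸ s) & 1 and 1. We write Γ ⊢ₗ C if Γ, Θ ⊢ C for some multiset Θ of at most l converters.*

Under cut the indices add, and Γ ⊢ₗ A ⊸ B is equivalent to Γ, A ⊢ₗ B. If the primes in Γ ⊢ₗ C are erased, the converters become provable and can be cut away.

**Lemma 4** *For every type A there is an N with A′ ⊢_N A.*

**Proof:** Let Θₖ consist of k copies each of (s ⊸ s′) & 1 and (s′ ⊸ s) & 1. Unwanted copies can be discarded. By induction on A, both A′, Θₖ ⊢ A and A, Θₖ ⊢ A′ hold whenever A has at most k occurrences of s. At ⊸ and • the converters are divided between the two subtypes, and at & and ⊕ each subtype receives them all. □

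The next lemma is a form of focusing which keeps track of the index.

**Lemma 5** *Let each member of Γ have the form A₁ ⊸ … ⊸ Aᵣ ⊸ β with r ≥ 0 and β ∈ {s, s′}. Let Γ ⊢ₗ α with α ∈ {s, s′}. Then Γ has a member A₁ ⊸ … ⊸ Aᵣ ⊸ β, the* head, *such that the rest of Γ splits into r parts Γᵢ with Γᵢ ⊢_{lᵢ} Aᵢ and Σlᵢ ≤ l. If β ≠ α, then Σlᵢ < l.*

For r = 0 this says that the rest of Γ is empty.

**Proof:** We use induction on a cut-free derivation of Γ, Θ ⊢ α, taking l = |Θ|. An axiom is immediate. For a left rule for & or 1, which must act on Θ, the induction hypothesis suffices.

Otherwise the last rule is the left rule for some A ⊸ B, with premises Δ₁, Θ₁ ⊢ A and Δ₂, B, Θ₂ ⊢ α. Apply the induction hypothesis to the second premise, counting B with Δ₂.

1. Suppose that this occurrence of B is not the head. Apply the same left rule to the part containing it. The index of that part grows by |Θ₁|, plus one if A ⊸ B belongs to Θ. This increase equals |Θ| − |Θ₂|, so both bounds persist.
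2. Suppose that B is the head and A ⊸ B belongs to Γ. Take A ⊸ B as head, with Δ₁ as the new first part.
3. Suppose that B is the head and A ⊸ B belongs to Θ. Then A and B are primitive and Δ₂ is empty. The induction hypothesis for the first premise gives a head of Γ = Δ₁ with Σlᵢ ≤ |Θ₁| < |Θ|. □

## 3 The construction of four primitives

**Definition 6** *For 2 ≤ n ≤ 5, let the* key *kₙ be s ⊸ … ⊸ s ⊸ s with n arguments, and let*

pₙ = kₙ ⊸ kₙ ⊸ s.

*We write a, b, c, d for p₂, p₃, p₄, p₅. For p among these, a p*-clause *is a type A₁ ⊸ … ⊸ Aᵣ ⊸ p with r ≥ 0. Its* arguments *A₁, …, Aᵣ are arbitrary.*

A clause determines its p. We show that a, b, c and d behave like distinct primitives, both in proof search and in counting. One model serves for both purposes.

For any commutative monoid M, **IMALL** is sound for the following interpretation in subsets of M. The comma and • are elementwise sum, 1 is {0}, the additives are the lattice operations and bounds, and

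⟦A ⊸ B⟧ = {x : x + ⟦A⟧ ⊆ ⟦B⟧}.

Take M = ℚ⁴ × ℕ × ℕ, with elements written (v, i, j). Let e₂, …, e₅, also written e_a, …, e_d, be a basis of ℚ⁴. Put

- τ = (0, 0, 1) and κₙ = (−eₙ/2, 1, 0),
- J = {(v, i, j) : i + j ≥ 1},
- Ω = {(v, i, j) : i ≥ 2 and i + j ≥ 3}.

Both J and Ω are closed under adding arbitrary elements of M. Interpret s by

⟦s⟧ = {τ} ∪ {κₙ + nτ : 2 ≤ n ≤ 5} ∪ {(0, 2, 0)} ∪ Ω.

**Lemma 7**

1. *κₙ ∈ ⟦kₙ⟧, and every element of ⟦kₙ⟧ with i ≤ 1 is κₘ + (m − n)τ for some m ≥ n.*
2. *⟦pₙ⟧ = {(eₙ, 0, 0)} ∪ J, and the interpretation of every clause includes J.*

**Proof:**

1. Add n elements of ⟦s⟧ to κₙ. If all are τ, the sum is κₙ + nτ. Otherwise one of them has i ≥ 1 and i + j ≥ 2, and the sum lies in Ω. So κₙ ∈ ⟦kₙ⟧.

   Conversely, x ∈ ⟦kₙ⟧ implies x + nτ ∈ ⟦s⟧. This sum is not τ, since n ≥ 2. If i ≤ 1, it must therefore be some κₘ + mτ.

2. By 1, a sum of two elements of ⟦kₙ⟧ is either 2κₙ or in Ω, and 2κₙ does occur. So x ∈ ⟦pₙ⟧ iff x + (−eₙ, 2, 0) ∈ ⟦s⟧, that is, iff x = (eₙ, 0, 0) or x ∈ J. The claim about clauses follows from J + M ⊆ J. □

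**Lemma 8** *Let Γ consist of clauses and primed clauses, and let Γ ⊢ₗ q, where q is pₙ or pₙ′. Then Γ contains a pₙ-clause or primed pₙ-clause, the* head, *with arguments A₁, …, Aᵣ, such that the rest of Γ splits into parts Γᵢ ⊢_{lᵢ} Aᵢ with Σlᵢ ≤ l. If just one of the head and q is primed, then Σlᵢ < l.*

**Proof:** Move the two keys of q to the antecedent and apply Lemma 5. We examine the resulting parts in the model, with primes erased. Every clause contains 4τ.

Suppose that the head is a key. It has at least two arguments s, and only one other key is present. So some part without keys derives s. If that part has t clauses, then 4tτ ∈ ⟦s⟧, which is false.

So the head is a pₘ-clause for some m, and two of the parts derive kₘ. By Lemma 7(1), 4tτ is never in ⟦kₘ⟧. Hence each of these two parts contains a key, and so exactly one. If such a part has t clauses, then κₙ + 4tτ ∈ ⟦kₘ⟧, whence n − m = 4t. Since n − m ≤ 3, we get t = 0 and m = n.

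These two parts therefore consist of the two keys alone, and the remaining parts are as required. □

**Definition 9** *The* trace *of A is tr(A) = {v : (v, 0, 0) ∈ ⟦A⟧}. If tr(A) = {v}, then A has* weight *v.*

Weights take the place of the count invariant of (van Benthem, 1991), but not every type has one. Soundness and Lemma 7(2) give:

(W1) If A₁, …, Aᵣ ⊢ B, then tr(A₁) + … + tr(Aᵣ) ⊆ tr(B).

(W2) If B is a clause, then tr(A ⊸ B) = {v : v + tr(A) ⊆ tr(B)}.

For (W2), note that elements of ⟦A⟧ ∩ J impose no condition, because J + M ⊆ J ⊆ ⟦B⟧. The type pₙ has weight eₙ. If A has weight v and a clause B has weight w, then A ⊸ B has weight w − v.

## 4 The construction of arithmetic

Lifting is idempotent, so its iterates cannot serve as numerals. This changes when its two result types are different.

**Definition 10** *The* layers *are the following operations on types, where U is any type and T = c ⊸ f(U):*

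f(Y) = (Y ⊸ a) ⊸ b,

g(Y) = (Y ⊸ a) ⊸ d,

g_U(Y) = (T ⊸ Y ⊸ a) ⊸ d.

*We call T the* load *of g_U. For a layer F put R = c ⊸ F(c) and R̄ = F(c) ⊸ c. Then* Tower(F, Z) *is the pair of sequents*

Z, R ⊢ F(Z)  and  F(Z), R̄ ⊢ Z.

We write a layer as F(Y) = K(Y) ⊸ h, where h is b or d. Thus K(Y) is an a-clause, F(Y) and R are h-clauses, and R̄ is a c-clause. A load is a b-clause, and it is present only when h = d.

Two rules hold in product-free **LP** and in **IMALL**. They are derived in the Appendix.

(L1) If Y, Δ ⊢ Y₁, then F(Y), Δ ⊢ F(Y₁).

(L2) If T, Y, Δ ⊢ Y₁, then g_U(Y), Δ ⊢ g(Y₁).

**Lemma 11** *For a product-free layer F and any m ≥ 0, both sequents of* Tower(F, Fᵐ(c)) *are derivable in product-free* **LP**.

**Proof:** Apply (L1) m times to c, R ⊢ F(c) and to F(c), R̄ ⊢ c. □

**Lemma 12** *Fix a layer F. If Δ consists of a-clauses and copies of R and R̄, then Δ derives none of c, h and F(Y).*

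**Proof:** For c and h, use induction on the number of copies of R and R̄, together with Lemma 8. If Δ ⊢ h, the head must be R. Its first argument gives Δ₁ ⊢ c with fewer copies. If Δ ⊢ c, the head must be R̄. Its argument gives Δ₁, K(c) ⊢ h with fewer copies. Finally, Δ ⊢ F(Y) would give Δ, K(Y) ⊢ h. □

The next lemma is the central step. It says that every solution of Tower, whatever its shape, has the weight of an integer number of layers. The proof stacks more layers on both sides of Z than can be matched with each other through Z.

**Lemma 13** *Let F be a layer whose load has weight t, with t = 0 if there is no load. Put u = e_h − e_a + t. If both sequents of* Tower(F, Z) *are derivable, then Z has weight e_c + mu for some integer m.*

**Proof:** By (L1) and cut, for every k,

Z, kR ⊢ Fᵏ(Z)  and  Fᵏ(Z), kR̄ ⊢ Z.

Choose N with Z′ ⊢_N Z and take k = N + 1. Prime the second sequent and cut twice. This gives an instance of

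Fʲ(Z)′, Δ ⊢ₗ Fʲ(Z),  where j > l and Δ consists of copies of R and R̄′.  (∗)

Choose an instance of (∗) with l minimal, and put Y = Fʲ⁻¹(Z). Then Fʲ(Z)′, K(Y), Δ ⊢ₗ h. By Lemma 8 the head is Fʲ(Z)′ or a copy of R. In what follows, omit T if F has no load.

1. Suppose that the head is Fʲ(Z)′. It is primed and h is not. Hence l ≥ 1 and K(Y), Δ ⊢_{l−1} K(Y)′, that is,

   K(Y), Δ, T′, Y′ ⊢_{l−1} a′.

   Since j ≥ 2, the type Y′ is a primed h-clause, and Lemma 8 applies again. The head can only be K(Y). So Δ, T′, Y′ splits into a part deriving T and a part deriving Y, each with index at most l − 1.

   If there is a load, the part deriving T derives b together with c and U ⊸ a. By Lemma 8 it contains a b-clause or a primed one, and T′ is the only candidate.

   The part deriving Y is therefore contained in Δ, Y′. It contains Y′, by Lemma 12 with primes erased. So Y′, Δ₁ ⊢_{l−1} Y for some Δ₁ ⊆ Δ. This is an instance of (∗), contradicting minimality.

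2. So the head is R = c ⊸ K(c) ⊸ h. Erase the primes. The other types split into parts with

   Γ₁ ⊢ c  and  Γ₂, T, c ⊢ a.

   The second sequent needs an a-clause, so K(Y) ∈ Γ₂. By Lemma 12, Fʲ(Z) ∈ Γ₁. Thus

   Fʲ(Z), Δ₁ ⊢ c,  (i)

   K(Y), T, c, Δ₂ ⊢ a,  (ii)

   where Δ₁ and Δ₂ consist of copies of R and R̄.

It remains to take traces. By (W2), R has weight u and R̄ has weight −u. Moreover, for any type A:

- if tr(A) is empty, then tr(K(A)) = ℚ⁴ and tr(F(A)) is empty;
- if v ∈ tr(A), then tr(K(A)) ⊆ {e_a − t − v}, so v + u ∈ tr(F(A)).

If tr(Z) were empty, then tr(K(Y)) would be ℚ⁴. All other types in (ii) have weights, so this contradicts (W1).

Now let v be any element of tr(Z). Let i be the number of copies of R in Δ₁ minus the number of copies of R̄. Then (W1) applied to (i) gives v + ju + iu = e_c. Hence tr(Z) = {e_c − (i + j)u}. □

An *arithmetic system* is a finite set of equations of the forms x = 1, x + y = z and xy = z.

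**Definition 14** *Let P be an arithmetic system. For each of its variables x take a type variable X, and put x̂ = f(X). The system E(P) contains:*

1. *for each variable x, the pair* Tower(f, x̂);
2. *for each equation x = 1, the sequent x̂ ⊢ f(c);*
3. *for each equation x + y = z, the sequent x̂, c ⊸ ŷ ⊢ ẑ;*
4. *for each equation xy = z, with new variables W₀, W₁, W₂ and with Z₀ = g(W₀), Z₁ = g_c(W₁) and Z₂ = g_X(W₂), the pairs*

   Tower(g, Z₀), Tower(g_c, Z₁), Tower(g_X, Z₂)

   *and the sequents*

   Z₁, ŷ ⊸ c ⊢ Z₀  *and*  Z₂, ẑ ⊸ c ⊢ Z₀.

**Lemma 15**

1. *If P has a solution in positive integers, then E(P) is solvable in product-free* **LP** *by types over s.*
2. *If E(P) is solvable in* **MALL**, *then P has a solution in integers.*

**Proof:**

1. Write x for the value of the variable x. Put X = f^(x−1)(c), so that x̂ = f^x(c). For each equation xy = z, choose the Wᵢ in the same way so that each Zᵢ consists of y of its layers applied to c. All Tower pairs hold by Lemma 11, and the sequents for x = 1 are identities.

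   Applying (L1) i times to c, c ⊸ fⁿ(c) ⊢ fⁿ(c) gives

   fⁱ(c), c ⊸ fⁿ(c) ⊢ fⁱ⁺ⁿ(c).

   This covers addition. For multiplication, the load of g_X is T = c ⊸ f^x(c). Using the displayed sequent y times gives c, yT ⊢ f^(xy)(c), and hence c, yT, ẑ ⊸ c ⊢ c. Now y applications of (L2) give Z₂, ẑ ⊸ c ⊢ Z₀. The sequent for Z₁ is obtained in the same way, with 1 in place of x.

2. By Lemma 2 there is an **IMALL** solution over s. Put u = e_b − e_a and w = e_d − e_a. These vectors are linearly independent.

   By Lemma 13 each x̂ has weight e_c + m_x u for an integer m_x. By (W1), the sequent for x = 1 gives m_x = 1, and the sequent for x + y = z gives m_x + m_y = m_z.

   Consider an equation xy = z. The loads of g_c and g_X have weights u and m_x u. So Lemma 13 gives integers n₀, n₁, n₂ such that Z₀, Z₁, Z₂ have weights

   e_c + n₀w,  e_c + n₁(w + u),  e_c + n₂(w + m_x u).

   The last two sequents of Definition 14 yield

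   n₁(w + u) − m_y u = n₀w,

   n₂(w + m_x u) − m_z u = n₀w.

   Comparing coefficients of w gives n₀ = n₁ = n₂. Comparing coefficients of u then gives m_y = n₀ and m_z = m_x m_y. So x ↦ m_x solves P. □

Call a calculus *intermediate* if its language is part of that of **MALL**, it derives all sequents over s derivable in product-free **LP**, and all its derivable sequents are derivable in **MALL**. Examples are **LP** and **LP**∅, with or without product, and **FL**ₑ, **IMALL**, **MLL** and **MALL**.

**Theorem 16** *In every intermediate calculus it is undecidable whether a single sequent built with ⊸ from s and variables is solvable. If the calculus has ⊥, this also holds with s read as ⊥. For the examples just listed the problem is Σ⁰₁-complete.*

**Proof:** It is Σ⁰₁-complete whether a polynomial with integer coefficients has an integer root (Matiyasevich, 1993). Given a polynomial, replace each variable by a difference of two new ones. Move terms so that the equation has only positive coefficients on both sides, add 1 to each side, and name all intermediate values. This gives an arithmetic system P. If the polynomial has a root, then P has a positive solution. If P has an integer solution, then the polynomial has a root.

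It remains to replace E(P) by one sequent. Let its sequents be Γᵢ ⊢ Bᵢ for 1 ≤ i ≤ m, and let Cᵢ be Bᵢ with the members of Γᵢ prefixed as arguments. Put D = C₁ ⊸ … ⊸ Cₘ ⊸ s, and consider

D, m(s ⊸ s) ⊢ s.  (†)

Each Bᵢ ends in s. So in **LP** a solution of E(P) gives s ⊸ s ⊢ Cᵢ for all i, and hence solves (†).

Conversely, let (†) be solvable in **MALL**, and so in **IMALL** by Lemma 2. Cutting away the types s ⊸ s leaves an instance of D ⊢ s. By Lemma 5 the corresponding instance of each Cᵢ is provable, so E(P) is solvable.

By Lemma 15, then, (†) is solvable in an intermediate calculus iff the polynomial has a root. For the listed calculi, substitutions and derivations can be enumerated, so the problem is in Σ⁰₁. □

**Corollary 17** *In* **MLL** *with units, unification without parameters is Σ⁰₁-complete and admissibility without parameters is Π⁰₁-complete. The admissible rules have no recursively enumerable basis. The same holds for* **FL**ₑ *and* **MALL**.

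**Proof:** Read s as ⊥ and write (†) as a formula φ, built with ⊸ from ⊥ and variables. Unifiability of φ is solvability of (†). Since ⊥ is not provable, the rule from φ to ⊥ is admissible iff φ is not unifiable.

Provability is decidable in these calculi, so admissibility is in Π⁰₁. A recursively enumerable basis would put it in Σ⁰₁ as well. □

We now return to grammars. A *functor-argument term* is built from words by application. A rigid grammar *fits* such a term if the term has type s under the rule that MN has type B when M has type A ⊸ B and N has type A. It fits a bare string if the types of its words derive s. For terms alone, the existence of a fitting grammar is decided by first-order unification, as in (Buszkowski and Penn, 1990).

**Corollary 18** *For* **LP** *and* **LP**∅, *with or without product, it is undecidable whether some rigid grammar fits a given finite set of functor-argument terms and one given bare string. The alphabet is part of the input.*

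**Proof:** For each subtype A of a type in (†), take words w_A and v_A. Take as terms w_s, every v_A w_A, and v_B (w_{A⊸B} w_A) for each subtype A ⊸ B.

A type assignment γ fits these terms iff

γ(w_s) = s,  γ(v_A) = γ(w_A) ⊸ s,  γ(w_{A⊸B}) = γ(w_A) ⊸ γ(w_B).

So the types γ(w_X) of the variables are arbitrary, and γ(w_A) is the corresponding instance of A. The bare string is w_D followed by m copies of w_{s⊸s}. It is generated iff this substitution solves (†). □

A class of languages has a *limit point* if it contains a strictly ascending infinite chain and the union of that chain. Such a class is not learnable, even non-effectively (Kapur, 1991). The last corollary uses products and further primitives.

**Corollary 19** *For* **LP** *and* **LP**∅ *it is undecidable, given a rigid lexicon with type variables over four words, whether the class of its substitution instances is learnable from strings. This holds for effective and for non-effective learning.*

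**Proof:** Take new primitives q, o, l, r, t and w. Write C₁, …, Cₘ from (†) with q in place of s, and let V be a new variable. The lexicon is

*main* ↦ C₁ ⊸ … ⊸ Cₘ ⊸ V ⊸ s,

*aux* ↦ o • (q ⊸ q) • … • (q ⊸ q), with m copies of q ⊸ q,

*up* ↦ (l • t) ⊸ (l • w),

*down* ↦ (r • w) ⊸ (r • t).

1. Suppose that some instance generates a string. The last three types have s-count 0, so the number of occurrences of *main* divides 1 and hence equals 1. Substitute s for q, and 1 for o, l, r, t and w. The last three types become provable and can be cut away. By Lemma 5 the resulting instances of all Cᵢ are provable, so the polynomial has a root. If there is no root, the class therefore generates only the empty language, and is learnable.

2. Suppose that there is a root. Instantiate the Cᵢ as in Lemma 15(1), over q. For n ≥ 1, with tⁿ the n-fold product, define Gₙ and G_∞ by instantiating V as

   Vₙ = (l • (l ⊸ r) • tⁿ) ⊸ (o • r • tⁿ),

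   V_∞ = (l • r • t) ⊸ (o • l • r • t).

   We claim that for 1 ≤ n ≤ ∞ the language of Gₙ consists of the permutations of *main aux up*ⁱ *down*ⁱ with 0 ≤ i ≤ n.

   These strings are generated. The copies of q ⊸ q supply the Cᵢ. For Vₙ, apply all copies of *up*, then l ⊸ r, then all copies of *down*. For V_∞, apply *up* and *down* alternately.

   Conversely, the counts of s, o and w force one *main*, one *aux*, and equal numbers i of *up* and *down*. For finite n, substitute 1 for q and o, and then the resulting Vₙ for s. The types of *main* and *aux* become provable, so the copies of *up* and *down* derive this Vₙ.

   Consider the Petri net with transitions

   ξ + l + t → l + w,  η + r + w → r + t,  l → r.

   Interpret types as sets of markings closed under predecessors, with a primitive denoting the markings that can reach its one-token marking (Engberg and Winskel, 1990). Then ξ satisfies the type of *up*, η satisfies the type of *down*, and the empty marking satisfies l ⊸ r. By soundness, iξ + iη + l + nt reaches r + nt. The first transition fires i times before the third fires, and the second cannot fire until afterwards. Hence i ≤ n.

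   So L(G_∞) is a limit point, and the class is not learnable. □

## 5 Conclusion

One primitive type and one implication suffice to express Diophantine equations as categorial equations in **LP**. Solutions are constructed in the product-free calculus without empty antecedents, while spurious solutions are excluded even in classical linear logic with additives. Because the primitive may be ⊥, the result needs no parameters in multiplicative linear logic with units, and it settles admissibility there.

For learning, a single bare string makes the search for a rigid grammar fitting structured data undecidable. There is also no effective characterization of the lexicons with type variables whose instances form a learnable class.

The argument does need one fixed symbol. If every primitive may be substituted for and there is no ⊥, unification in **LP**∅ is trivial, since p ⊸ p can be substituted everywhere. The proof says nothing about admissibility in that setting, or about parameter-free admissibility in multiplicative linear logic without units. Nor does it cover weakening, which invalidates the model, or exponentials, for which the induction in Lemma 4 breaks down.

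## 6 Appendix: Derivations

Rule (L1) for F = g_U is derived as follows. For f and g, delete T throughout.

1. Y, Δ ⊢ Y₁ (premise)
2. T, Y, Δ, T ⊸ Y₁ ⊸ a ⊢ a (two eliminations)
3. Δ, T ⊸ Y₁ ⊸ a ⊢ T ⊸ Y ⊸ a (two introductions)
4. F(Y), Δ, T ⊸ Y₁ ⊸ a ⊢ h (elimination)
5. F(Y), Δ ⊢ F(Y₁) (introduction)

Rule (L2) is derived as follows.

1. T, Y, Δ ⊢ Y₁ (premise)
2. T, Y, Δ, Y₁ ⊸ a ⊢ a (elimination)
3. Δ, Y₁ ⊸ a ⊢ T ⊸ Y ⊸ a (two introductions)
4. g_U(Y), Δ, Y₁ ⊸ a ⊢ d (elimination)
5. g_U(Y), Δ ⊢ g(Y₁) (introduction)

No antecedent is empty, even when Δ is.

## References

J. Richard Büchi and Steven Senger. 1988. Definability in the existential theory of concatenation and undecidable extensions of this theory. *Zeitschrift für Mathematische Logik und Grundlagen der Mathematik*, 34:337–342.

Wojciech Buszkowski and Gerald Penn. 1990. Categorial grammars determined from linguistic data by unification. *Studia Logica*, 49:431–454.

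Christophe Costa Florêncio. 2003. Rigid grammars in the associative-commutative Lambek calculus are not learnable. In *Proceedings of EACL 2003*.

Uffe Engberg and Glynn Winskel. 1990. Petri nets as models of linear logic. In *CAAP '90*, volume 431 of *Lecture Notes in Computer Science*. Springer.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

Warren D. Goldfarb. 1981. The undecidability of the second-order unification problem. *Theoretical Computer Science*, 13:225–230.

Makoto Kanazawa. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications.

Max Kanovich. 1995. The complexity of neutrals in linear logic. In *Proceedings of LICS 1995*.

Shyam Kapur. 1991. *Computational Learning of Languages*. Ph.D. thesis, Cornell University.

Yves Lafont and Andre Scedrov. 1996. The undecidability of second order multiplicative linear logic. *Information and Computation*, 125:46–51.

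Patrick Lincoln, Andre Scedrov, and Natarajan Shankar. 1995. Decision problems for second-order linear logic. In *Proceedings of LICS 1995*.

Patrick Lincoln and Timothy Winkler. 1994. Constant-only multiplicative linear logic is NP-complete. *Theoretical Computer Science*, 135:155–169.

Yuri Matiyasevich. 1993. *Hilbert's Tenth Problem*. MIT Press.

Pawel Pawlowski. 2026. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898.

Dirk Roorda. 1991. *Resource Logics: Proof-Theoretical Investigations*. Ph.D. thesis, University of Amsterdam.

Vladimir Rybakov. 1997. *Admissibility of Logical Inference Rules*. Elsevier.

Anne S. Troelstra. 1992. *Lectures on Linear Logic*. CSLI Publications.

Johan van Benthem. 1987. Categorial equations. In E. Klein and J. van Benthem, editors, *Categories, Polymorphism and Unification*. Edinburgh and Amsterdam.

Johan van Benthem. 1991. *Language in Action: Categories, Lambdas and Dynamic Logic*. North-Holland.

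Frank Wolter and Michael Zakharyaschev. 2008. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Transactions on Computational Logic*, 9(4).
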